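\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{inftheorem}{Informal Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\Van}{\cV^{\mathrm{an}}}
\newcommand{\ee}{\mathbf e}
\newcommand{\mm}{\mathsf m}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bias}{bias}
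\DeclareMathOperator{\sd}{sd}

\title{Ergodicity without Bias in Variational Inequalities:\\ A Bandwidth Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constant step-size methods for stochastic variational inequalities are time-homogeneous Markov chains. They forget their initialization geometrically fast, but on nonlinear problems their stationary mean misses the solution, and Richardson--Romberg (RR) extrapolation only reduces this bias. We determine when a time-homogeneous method can be geometrically ergodic and have no bias at all. On a closed, convex, symmetric, translation-invariant class of nonlinearities, this is possible if and only if the class is band-limited. For $\mu$-quasi-strongly monotone operators of bandwidth $\omega$ and any noise of variance $\sigma^2$, we construct an exactly unbiased method. Its relaxation time grows like $\sigma^2\omega^2/\mu^2$, which is optimal. Analyticity is not enough: on analytic operators, the least bias at relaxation time $\tau$ and the usual level of fluctuation is $\exp(-\Theta(\tau^{1/2}))$. RR extrapolation cannot reach this limit. With bounded weights and any number of step-sizes above $\gamma$, its best bias is $\exp(-\Theta(\gamma^{-1/3}))$.
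\end{abstract}

\section{Introduction}

Loss minimization, min-max games and fixed-point equations can all be written as variational inequality problems (VIPs). When the operator is observed with noise, the standard solvers are Stochastic Gradient Descent Ascent (SGDA) and Stochastic Extragradient (SEG), often run with a constant step-size $\gamma$.

Vlatakis-Gkaragkounis, Giannou, Chen and Xie \cite{VGCX} analyze these methods as time-homogeneous Markov chains. They prove geometric ergodicity, a law of large numbers and a central limit theorem. The limit theorems are centered at the stationary mean, which for smooth quasi-strongly monotone operators is off the solution by $O(\gamma)$. Their Richardson--Romberg (RR) refinement of SGDA cancels the leading term of this bias and keeps geometric ergodicity.

We ask where such refinements end. A decreasing step-size removes the bias but gives up time-homogeneity and fast forgetting. On affine operators, constant step-size SGDA is already unbiased. \emph{On which nonlinear problems can some time-homogeneous method be both geometrically ergodic and exactly unbiased, and how close can it come on the others?}

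\paragraph{Our contributions.}
We allow every time-homogeneous algorithm, on any state space, and measure its memory by its relaxation time $\tau$. For SGDA, $\tau$ is of order $1/\gamma$. The dimension and condition number are fixed throughout.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We construct a uniformly ergodic method whose bias is at most a constant times the distance from the operator to the maps of bandwidth $\Theta(\sqrt\tau)$. On band-limited operators its bias is zero. The noise needs only a bounded variance (Theorem~\ref{thm:upper}).
\item We show that the same distance is a lower bound for every method with fluctuations of the usual size, on every regularity class (Theorem~\ref{thm:lower}).
\item Geometric ergodicity and zero bias can be had together exactly on band-limited classes, and we find the order of the relaxation time this requires (Theorem~\ref{thm:zero}).
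\item On analytic operators the optimal bias is $\exp(-\Theta(\tau^{1/2}))$ (Corollary~\ref{cor:analytic}). The best RR scheme, of any order, has the smaller exponent $1/3$ (Theorem~\ref{thm:rr}).
\end{itemize}

\paragraph{Our challenges.}
A general method has no step-size in which to expand, so the lower bound must come from ergodicity itself. For the construction, standard debiasing uses a number of queries with a polynomial tail, whereas a restarting chain needs an exponential tail to be geometrically ergodic. Power series give exponential tails, but converge only when expanded near the solution. Noisy queries never certify such a point, and a failure probability, however small, would leave a bias.

\paragraph{Our techniques.}
For the lower bound, we show that the stationary mean of a geometrically ergodic method is a holomorphic function of the operator \emph{in the supremum norm}. The solution is not, since it responds to small, rapidly oscillating perturbations. For the construction, we telescope across truncated series expanded at increasingly reliable points. Each difference is a polynomial in the operator that is exponentially small on a complex neighborhood of it, and therefore has an exponentially small unbiased estimator.

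\subsection{Related work}

\paragraph{Bias of constant step-size methods.}
Dieuleveut, Durmus and Bach \cite{DDB} expand the bias of SGD and apply RR extrapolation, and \cite{VGCX} carries this to VIPs. Later work cancels two terms with three step-sizes \cite{LLRW} and finds a bias of order $\sqrt\gamma$ for nonsmooth recursions \cite{ZHCX}. For linear recursions with Markovian noise, the expansion is known to all orders \cite{HCX}. Emmanouilidis, Vlatakis-Gkaragkounis and Vidal \cite{EVV} reach $O(\gamma^3)$ on finite-sum VIPs by combining RR with reshuffling, whose dependent errors lie outside the oracle model of \cite{VGCX} and of this paper. These results concern particular schemes and fixed powers of $\gamma$.

\paragraph{Unbiased estimation.}
Randomly truncated telescoping sums are due to McLeish \cite{McL} and Rhee and Glynn \cite{RG}; see \cite{CCS} for their use with Taylor series. Building on \cite{BG}, Asi et al.\ \cite{Asi} estimate a minimizer with bias $\delta$ from $O(\log(1/\delta))$ expected queries. Their query count is heavy-tailed, and their exactly unbiased variant needs a noiseless oracle. The closest result in spirit is that of Nacu and Peres \cite{NP}: an $f(p)$-coin can be simulated from $p$-coins with exponential tails exactly when $f$ is analytic. There $f$ is known and a number is unknown. Here a whole function is unknown, and the dividing line moves from analytic to band-limited.

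\paragraph{Borrowed tools.}
Estimating a smooth functional through unbiased estimates of a Taylor polynomial goes back to \cite{INK}, and frequency truncation is used for a known functional in \cite{ZL}. We also use kernel-weighted random queries \cite{PT}, the median of \cite{NY}, polar forms \cite{Ram}, and the perturbation series for stationary laws \cite{Kar}. Stable extrapolation of analytic functions is studied in \cite{DT}.

\section{Problem setup}

\subsection{Variational inequalities}

Given $V:\R^d\to\R^d$, the unconstrained VIP asks for $x^*$ with $V(x^*)=0$. For a loss $f$ one takes $V=\nabla f$, and for a game $\min_u\max_w f$ one takes $V=(\nabla_uf,-\nabla_wf)$. We write $|\cdot|$ for the Euclidean norm on $\R^d$ or $\CC^d$, and $\|F\|_\infty=\sup_{x\in\R^d}|F(x)|$.

\begin{definition}
A continuous map $G:\R^d\to\R^d$ of polynomial growth is \emph{$\omega$-band-limited} if its distributional Fourier transform is supported in $\{|\xi|\le\omega\}$. We put
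\[
\dist_\omega(F)=\inf\{\|F-G\|_\infty: G\text{ is $\omega$-band-limited}\},
\qquad \dist_\omega(\cH)=\sup_{h\in\cH}\dist_\omega(h).
\]
\end{definition}

\begin{example}
If $f$ is a quadratic plus a finite sum $\sum_ic_i\cos(\langle\xi_i,x\rangle+\varphi_i)$ with $|\xi_i|\le\omega$, then its gradient and its game operator are $\omega$-band-limited. This covers rescaled Rastrigin functions and quadratic games with a coupling made of Fourier features.
\end{example}

\subsection{Assumptions}

Fix $\mu,R,\sigma>0$ and $\ell\ge3\mu$. We use the setting of \cite{VGCX} for Lipschitz operators, with the weak monotonicity defect equal to zero, as it is in their refinement theorem.

\begin{assumption}\label{asm:op}
$V$ is $\ell$-Lipschitz and has a zero $x^*$ with $|x^*|\le R$ and $\langle V(x),x-x^*\rangle\ge\mu|x-x^*|^2$ for all $x$. We denote this class by $\cV$.
\end{assumption}

\begin{assumption}\label{asm:oracle}
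A query at $x$ returns $V(x)+U(x)$. Each query uses a fresh independent copy of a measurable random field $U$ with $\E U(x)=0$ and $\E|U(x)|^2\le\sigma^2$.
\end{assumption}

All lower bounds use the \emph{Gaussian oracle}, $U(x)\sim\mathcal N(0,\sigma^2I/d)$. They hold on the following families.

\begin{definition}
A \emph{regularity class} is a nonempty set $\cH$ of $\frac12$-Lipschitz maps $\R^d\to\R^d$ that is convex and is closed under $h\mapsto-h$, under translations $h\mapsto h(\cdot+u)$, and under locally uniform limits. Its problems are
\[
\cV_\cH=\{V(x)=2\mu(x-v-h(x)):\ h\in\cH,\ v\in\R^d,\ |x^*|\le R\}\subset\cV .
\]
\end{definition}

Balls of H\"older, Gevrey, analytic and band-limited maps give regularity classes. Every $\cV_\cH$ consists of strongly monotone operators and contains $V_0(x)=2\mu x$. If the members of $\cH$ have the form $\psi(x_1)\ee_1$, the problems are strongly convex minimizations, and for $d\ge2$ also strongly convex-concave games.

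Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\ell/\mu$ and may change from line to line.

\section{Algorithms}\label{sec:alg}

\textbf{Stationary methods.}
A \emph{stationary method} has a measurable state space, an $\R^d$-valued output map $y$ on it, and a measurable update rule that depends neither on time nor on $V$. One update makes a fixed number $B$ of queries, chosen adaptively and possibly at random, and moves to a new state. Let $P_V$ be the transition kernel. SGDA, SEG, their momentum and optimistic variants, and RR combinations of independent runs are all of this form.

The method is \emph{ergodic} on $V$ if $P_V$ has a unique invariant probability $\pi_V$ and $y\in L^2(\pi_V)$. We then write
\[
m(V)=\pi_V(y),\qquad \bias(V)=|m(V)-x^*|,\qquad \sd(V)^2=\pi_V\big(|y-m(V)|^2\big).
\]
The \emph{relaxation time}, counted in queries, is
\[
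\tau(V)=B\cdot\inf\big\{t\ge1:\ \|P_V^tf-\pi_V(f)\|_{L^2(\pi_V)}\le\tfrac12\|f\|_{L^2(\pi_V)}\text{ for all }f\big\}.
\]

\begin{definition}\label{def:geo}
An ergodic method is \emph{geometrically ergodic} on $V$ if either
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\tau(V)<\infty$; or
\item there are a finite $\pi_V$-integrable function $\cE\ge1$ and numbers $M<\infty$, $\varrho<1$ such that $|y|^2\le M\cE$, $P_V\cE\le M\cE$, and $|P_V^tf-\pi_V(f)|\le M\varrho^t\sqrt\cE$ for all $t$ and all $|f|\le\sqrt\cE$.
\end{enumerate}
\end{definition}

Form (b) is the one obtained in \cite{VGCX}, with $\cE(x)=1+|x-x^*|^2$. To fix scales, define
\[
\omega_\tau=\mu\sqrt\tau/\sigma .
\]
On $V_0$ with the Gaussian oracle, SGDA is a Gaussian autoregression with coefficient $1-2\gamma\mu$. For small $\gamma$ it therefore has $\tau\asymp1/(\gamma\mu)$ and $\sd\asymp1/\omega_\tau$. So does the RR combination of two independent runs with steps $\gamma$ and $2\gamma$.

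\medskip\noindent\textbf{Low-Pass Refinement.}
Our method $\mathrm{LPR}(\omega)$ knows $\mu,\ell,R,\sigma$ and has a bandwidth parameter $\omega$. It is run on the rescaled operator $\frac\omega\ell V(\cdot/\omega)$, and its output is divided by $\omega$. The rescaling replaces $(\omega,\ell,\mu,\sigma,R)$ by $(1,1,\mu/\ell,\sigma\omega/\ell,\omega R)$. In these units, set
\[
\eta=\frac\mu8,\quad \delta=\frac{\mu^2}{128},\quad \theta=\frac1{1+\delta},\quad D=d+3,\quad n=\lceil C_0(1+R+\sigma^2)\rceil,
\]
where $C_0$ is a large constant. Fix a real Schwartz function $K$ whose Fourier transform equals $1$ near the closed unit ball and is supported in the ball of radius $2$. It extends to an entire function. The method aims at a zero of $W=K*V$, using three ingredients.

\emph{(i) Blocks.} A \emph{run} is the result of $n$ SGDA steps from $0$ with step-sizes $2/(\mu(t+2\mu^{-2}))$, $t=0,\dots,n-1$. The \emph{median} of $2k+1$ points is the first of them that minimizes the radius of the smallest ball centered at it containing $k+1$ of the points. A \emph{block} consists of $2D+1$ \emph{pilot} runs and an independent random entire map
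\begin{equation}\label{eq:What}
\widehat W(z)=\frac1n\sum_{i=1}^n\frac{K(z-u_i)}{p(u_i-\chi)}\,g_i .
\end{equation}
Here $\chi$ is the median of $2D+1$ further runs, $p(u)\propto(1+|u|)^{-d-1}$ is a probability density, the $u_i$ are drawn independently from $p(\cdot-\chi)$, and $g_i$ is the oracle's answer at $u_i$. A block costs $B=(4D+3)n$ queries. Given a sequence of blocks, let $\widehat W_j$ be the map in block $j$, and let $X_j$ be the median of the first $2Dj+1$ pilot runs.

\emph{(ii) A series for the zero.} For $x\in\R^d$ and an entire map $F$, the equation
\begin{equation}\label{eq:series}
z=t\,\big(z-\eta F(x+z)\big)
\end{equation}
has a unique formal solution $z(t)=\sum_{k\ge1}z_kt^k$. Comparing coefficients shows that $z_k$ is a polynomial of degree at most $k$, with real coefficients, in finitely many Taylor coefficients of $F$ at $x$. Put $\Theta_j(x;F)=x+z_1+\dots+z_j$, and
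\[
Q_1(F)=\Theta_1(X_1;F),\qquad Q_j(F)=\Theta_j(X_j;F)-\Theta_{j-1}(X_{j-1};F)\quad(j\ge2).
\]

\emph{(iii) Polar forms.} A polynomial $Q$ of degree at most $j$ has a unique \emph{polar form} $\widetilde Q(F_1,\dots,F_j)$ that is symmetric, affine in each argument, and equal to $Q$ on the diagonal. It is computed by assigning the factors of each monomial to distinct arguments and averaging over the assignments. Put
\[
\Delta_j=\widetilde Q_j(\widehat W_1,\dots,\widehat W_j),\qquad Y_\nu=\sum_{j=1}^{\nu}\theta^{1-j}\Delta_j .
\]

The state of LPR is a finite list of blocks together with an output $y$. One update is:
\begin{equation}\tag{LPR}
\parbox{0.8\linewidth}{Append a fresh block. Then, with probability $1-\theta$, \emph{reset}: replace $y$ by $Y_\nu$, where $\nu$ is the length of the list, and empty the list.}
\end{equation}
All queries are at real points. Complex numbers enter only in the analysis.

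\subsection{Uniform ergodicity}

\begin{proposition}\label{prop:erg}
For every $V\in\cV$, $\mathrm{LPR}(\omega)$ has a unique stationary law, and converges to it geometrically in total variation, uniformly in the initial state. In the original units,
\begin{equation}\label{eq:tau}
\tau(V)\le C\big(1+\omega R+\sigma^2\omega^2/\mu^2\big).
\end{equation}
In the rescaled units, the stationary output has the law of $Y_\nu$, where $\nu$ is independent of the blocks and $\Prob(\nu\ge j)=\theta^{j-1}$.
\end{proposition}

\section{Main Results}\label{sec:main}

\begin{inftheorem}
A stationary method with relaxation time $\tau$ can remove all the bias caused by frequencies of the operator well below $\omega_\tau$, and cannot remove the bias caused by frequencies well above it.
\end{inftheorem}

\paragraph{Proof Sketch.}
If $X_{j-1}$ and $X_j$ are near $x^*$, both terms of $Q_j(F)$ are within $O(\theta^j)$ of the zero of $F$, for every complex $F$ near $W$. Cauchy's estimates then give $\Delta_j=O(\theta^j)$ in $L^2$. Otherwise $\Delta_j$ may be exponentially large, but the medians make this event rare enough to compensate. So $Y_\nu$ has finite variance, and its mean telescopes to the zero of $W$.

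Conversely, $\tau$ queries cannot reliably detect a perturbation of size $c/\omega_\tau$. This makes the stationary mean holomorphic on a ball of that radius. Its response to a small nonlinearity $h$ therefore varies slowly with the shift $v$, whereas the response of the solution is roughly $h(v)$.

\subsection{Exact Refinement}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{asm:op} and \ref{asm:oracle} hold, and let $\omega\dist_\omega(V)\le c\mu$. Then $\mathrm{LPR}(\omega)$ is geometrically ergodic on $V$, with relaxation time \eqref{eq:tau}, and
\[
\sd(V)\le C/\omega,\qquad \bias(V)\le C\dist_\omega(V)/\mu .
\]
In particular, if $V$ is $\omega$-band-limited, then $m(V)=x^*$.
\end{theorem}

A uniformly ergodic chain satisfies the law of large numbers and the central limit theorem for every square-integrable function \cite{RobRos}. On a band-limited operator the average of $T$ outputs therefore converges almost surely to $x^*$, and $\sqrt T$ times its error is asymptotically a centered Gaussian. No parameter has to shrink with $T$.

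\subsection{Holomorphic Response \& the Lower Bound}

\begin{lemma}\label{lem:holo}
Let a stationary method be geometrically ergodic on $V$ with the Gaussian oracle. There are $r>0$, $S<\infty$ and a map $\mm$ from $\{h:\R^d\to\CC^d\text{ Borel},\ \|h\|_\infty\le r\}$ to $\CC^d$ such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\mm(h)=m(V-2\mu h)$ whenever $h$ is real and the method is ergodic on $V-2\mu h$;
\item $\mm$ is holomorphic along every complex line;
\item $|\mm(h)-\mm(0)|\le S$.
\end{enumerate}
If $\tau(V)\le\tau<\infty$, one may take $r=1/(10\sqrt d\,\omega_\tau)$ and $S=\sd(V)$.
\end{lemma}

The next theorem restricts the method's memory and fluctuation on one linear problem only.

\begin{theorem}\label{thm:lower}
Let $\cH$ be a regularity class, and let a stationary method be ergodic on all of $\cV_\cH$ with the Gaussian oracle. Suppose that $\tau(V_0)\le\tau$, $\sd(V_0)\le A/\omega_\tau$ and $\omega_\tau R\ge1$. Then
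\[
\sup_{V\in\cV_\cH}\bias(V)\ \ge\ c\,\dist_{\Omega}(\cH),\qquad \Omega=C\omega_\tau\log(2+A).
\]
\end{theorem}

For large $\tau$, $\mathrm{LPR}(c\omega_\tau)$ has relaxation time at most $\tau$ and meets the fluctuation bound with $A=C$. So for fixed $A\ge C$, on every regularity class with $\omega\dist_\omega(\cH)\to0$, the optimal bias lies between $c\dist_{C'\omega_\tau}(\cH)$ and $C\dist_{c\omega_\tau}(\cH)$, where $C'=C\log(2+A)$.

\subsection{The Criterion for Zero Bias}

Exact unbiasedness can be characterized with no quantitative condition on the fluctuation.

\begin{theorem}\label{thm:zero}
Consider the Gaussian oracle.
\begin{enumerate}[itemsep=0pt]
\item Let $\cH$ be a regularity class. Some stationary method is geometrically ergodic and unbiased on every $V\in\cV_\cH$ if and only if, for some $\omega<\infty$, every $h\in\cH$ is $\omega$-band-limited.
\item If a stationary method is ergodic and unbiased on all $\omega$-band-limited operators in $\cV$, then $\tau(V)\ge\sigma^2\omega^2/(25d\mu^2)$ on one of them. The least worst-case relaxation time of such a method is therefore $\Theta(\sigma^2\omega^2/\mu^2)$ as $\omega\to\infty$.
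\end{enumerate}
\end{theorem}

\section{Applications}\label{sec:app}

In this section the oracle is Gaussian. Fix $\Lambda>0$ and let $\Van$ be the set of smooth $V\in\cV$ with
\[
\sup_x\|\nabla^kV(x)\|\le\mu\,k!\,\Lambda^{k-1}\qquad\text{for all }k\ge2,
\]
in the operator norm of multilinear maps. Here and in Appendix~\ref{app:app}, constants may depend on $d,\mu,\ell,R,\sigma,\Lambda$.

\subsection{Analytic Operators}

\begin{corollary}\label{cor:analytic}
Fix a sufficiently large $A$. Among stationary methods that are ergodic with $\tau(V)\le\tau$ and $\sd(V)\le A/\omega_\tau$ on all of $\Van$, the least worst-case bias on $\Van$ is $\exp(-\Theta(\sqrt\tau))$ as $\tau\to\infty$.
\end{corollary}

\begin{remark}
If only the first $s\ge2$ derivatives are bounded, the same proof, with $k=s$ in Fact~\ref{fact:kernel}(b) and amplitude $c\Omega^{-s}$, gives $\Theta(\tau^{-s/2})$. So the order $\gamma^2$ stated in \cite[Theorem 6]{VGCX} cannot be improved under the four derivatives assumed there.
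\end{remark}

\subsection{The Limit of Richardson--Romberg Refinement}

Let $m_\gamma(V)$ be the stationary mean of SGDA with step-size $\gamma\le\mu/\ell^2$. A \emph{$(\gamma,A)$-scheme} consists of finitely many step-sizes $\gamma_j\in[\gamma,\mu/\ell^2]$ and real weights with $\sum_j|w_j|\le A$. Its bias is $|\sum_jw_jm_{\gamma_j}(V)-x^*|$, whether or not the runs share their noise. The refinement of \cite{VGCX} is a $(\gamma,3)$-scheme.

\begin{theorem}\label{thm:rr}
For all sufficiently small $\gamma$:
\begin{enumerate}[itemsep=0pt]
\item If $4\le A\le e^{1/\gamma}$, every $(\gamma,A)$-scheme has bias at least $\exp(-C\gamma^{-1/3}\log^{2/3}A)$ on some $V\in\Van$.
\item Some $(\gamma,4)$-scheme with $O(\gamma^{-1/3})$ step-sizes has bias at most $\exp(-c\gamma^{-1/3})$ on every $V\in\Van$.
\end{enumerate}
\end{theorem}

A scheme that runs SGDA with step $\gamma$ has relaxation time at least $c/\gamma$ on $V_0$. With that relaxation time, LPR has bias $\exp(-c\gamma^{-1/2})$. RR extrapolation is thus suboptimal on analytic problems, even with unbounded order and polynomially large weights.

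\section{Concluding remarks}

Geometric ergodicity forces a bias exactly when the class of nonlinearities has unbounded bandwidth, and the distance to bandwidth $\Theta(\omega_\tau)$ measures how much. Our bounds count queries only. We have not controlled the dependence on the dimension or the arithmetic cost of the polar forms, so LPR shows what is possible and is not yet a practical algorithm. Theorems~\ref{thm:lower} and \ref{thm:zero} also rely on fresh noise at each query. Dimension-free constructions, and oracles that evaluate one smooth sample at several points, remain open.

\begin{thebibliography}{99}\small
\bibitem{Asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.
\bibitem{BG} J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Winter Simulation Conference}, 2015.
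\bibitem{CCS} N. Chopin, F. Crucinio and S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313, 2024.
\bibitem{DT} L. Demanet and A. Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.}, 2019.
\bibitem{DDB} A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.}, 2020.
\bibitem{EVV} K. Emmanouilidis, E. V. Vlatakis-Gkaragkounis and R. Vidal. Shuffling the data, stretching the step-size: sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.
\bibitem{HCX} D. Huo, Y. Chen and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. \emph{SIGMETRICS}, 2023.
\bibitem{INK} I. Ibragimov, A. Nemirovskii and R. Khas'minskii. Some problems on nonparametric estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 1987.
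\bibitem{Kar} N. Kartashov. \emph{Strong Stable Markov Chains}. VSP, 1996.
\bibitem{LLRW} J. Li, Z. Lou, S. Richter and W. B. Wu. Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894, 2026.
\bibitem{McL} D. McLeish. A general method for debiasing a Monte Carlo estimator. arXiv:1005.2228, 2010.
\bibitem{MT} S. Meyn and R. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge, 2nd ed., 2009.
\bibitem{NP} \c{S}. Nacu and Y. Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15:93--115, 2005.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{PT} B. Polyak and A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.}, 1990.
\bibitem{Ram} L. Ramshaw. Blossoms are polar forms. \emph{Comput. Aided Geom. Design}, 1989.
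\bibitem{Ran} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge, 1995.
\bibitem{RG} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 2015.
\bibitem{RobRos} G. Roberts and J. Rosenthal. General state space Markov chains and MCMC algorithms. \emph{Probab. Surv.}, 2004.
\bibitem{VGCX} E. V. Vlatakis-Gkaragkounis, A. Giannou, Y. Chen and Q. Xie. Stochastic methods in variational inequalities: ergodicity, bias and refinements. arXiv:2306.16502, 2023.
\bibitem{ZHCX} Y. Zhang, D. Huo, Y. Chen and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.
\bibitem{ZL} F. Zhou and P. Li. A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. Preprint, 2019.
\end{thebibliography}

\appendix

\section{Background in Approximation Theory}

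Write $K_\omega=\omega^dK(\omega\,\cdot)$. Fix also a Schwartz probability density $\Phi$ with spectrum in the unit ball, for instance a normalized $|\varphi|^2$ with $\varphi$ of bandwidth $\frac12$, and scale it in the same way. Then $\Phi_\omega*K_\omega=\Phi_\omega$.

\begin{fact}\label{fact:kernel}
Let $F$ be Lipschitz.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\dist_{2\omega}(F)\le\|F-K_\omega*F\|_\infty\le(1+\|K\|_1)\dist_\omega(F)<\infty$.
\item If $F\in C^k$, then $\dist_\omega(F)\le(C/\omega)^k\sup_x\|\nabla^kF(x)\|$, with $C$ independent of $k$.
\item $\dist_\omega\big(a\cos(\Omega x_1)\ee_1\big)\ge a/2$ if $\omega<\Omega$.
\end{enumerate}
\end{fact}

\begin{proof}
(a) Convolution with $K_\omega$ produces a $2\omega$-band-limited map, fixes every $\omega$-band-limited map, and moves a Lipschitz map by a bounded amount.

(b) The map $F-(I-K_{\omega/2}*)^kF$ is $\omega$-band-limited. The term subtracted from $F$ is the integral, against $\prod_iK_{\omega/2}(u_i)$, of the mixed difference of $F$ with increments $-u_1,\dots,-u_k$. That difference is at most $\sup\|\nabla^kF\|\prod_i|u_i|$.

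(c) Integrate the first coordinate against $\Phi_\epsilon(x)e^{-i\Omega x_1}$, with $\epsilon<\Omega-\omega$. This functional has norm one, annihilates $\omega$-band-limited maps, and takes the value $a/2$.
\end{proof}

We also use two classical results.

\begin{fact}[Bernstein's inequality]\label{fact:bern}
If a polynomial $q:\R\to\CC^d$ of degree at most $k$ satisfies $|q|\le M$ on $[-L,L]$, then $|q'(t)|\le kM/\sqrt{L^2-t^2}$ for $|t|<L$.
\end{fact}

\begin{fact}[Two-constants theorem, see \cite{Ran}]\label{fact:two}
Let $G$ be entire, with $|G|\le M$ on $\{\operatorname{Re}u\ge0\}$ and $|G|\le\epsilon$ on $[0,L]$. For $u_0>L$, we have $|G(u_0)|\le\epsilon^{\varpi}M^{1-\varpi}$, where $\varpi=\frac2\pi\arcsin(L/u_0)$.
\end{fact}

Here $\varpi$ is the harmonic measure of the slit $(0,L]$ in the slit half-plane. It is computed with the map $u\mapsto\sqrt{u^2-L^2}$, which sends that domain onto the right half-plane and the slit onto $[-iL,iL]$.

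\section{Omitted Proofs of Section~\ref{sec:alg}}

\begin{proof}[Proof of Proposition~\ref{prop:erg}]
The blocks and the reset coins are i.i.d.\ and do not depend on the state. After two resets, the state is a function of them alone. The event $\mathcal N_t$ that $t$ updates contain fewer than two resets has probability $q_t=\theta^t+t(1-\theta)\theta^{t-1}$.

Running the updates from time $-\infty$ gives a stationary chain $(s_t)$. Its output is computed from the blocks between the last two resets. Their number is geometric and independent of the blocks, so the output has the law of $Y_\nu$. Driving any other copy with the same blocks and coins bounds its total variation distance to stationarity by $q_t$. This also gives uniqueness.

Let $f,g\in L^2(\pi_V)$ with $\pi_V(g)=0$. Both $f(s_t)1_{\mathcal N_t^c}$ and $1_{\mathcal N_t}$ are independent of $s_0$, so
\[
|\E\,g(s_0)f(s_t)|=|\E\,g(s_0)1_{\mathcal N_t}f(s_t)|\le\sqrt{q_t}\,\|g\|_2\|f\|_2 .
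\]
Hence $\|P_V^tf-\pi_V(f)\|_2\le\sqrt{q_t}\|f\|_2$, and $\tau(V)\le CB$. Undoing the rescaling gives \eqref{eq:tau}.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:main}}

\subsection{Exact Refinement}

We work in the rescaled units, where $\omega=\ell=1$ and $\mu<1$. For $x\in\R^d$ and entire $F$, let $\|F\|_x=\sup\{|F(x+z)|:z\in\CC^d,\ |z|\le1\}$. By the Paley--Wiener theorem, $\bar K(u)=\sup_{z\in\CC^d,|z|\le2}|K(u+z)|$ decays faster than any power of $|u|$ on $\R^d$. Since $|V(u)|\le|u-x^*|$, the map $W=K*V$ is entire and
\begin{equation}\label{eq:Wgrowth}
|W(x+z)|\le C(1+|x-x^*|)\qquad(x\in\R^d,\ |z|\le2).
\end{equation}
Put $\varepsilon=\|V-W\|_\infty$. By Fact~\ref{fact:kernel}(a), $\varepsilon\le C\dist_1(V)$.

\begin{lemma}[The series]\label{lem:series}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For all $x$ and $F$, $|\Theta_j(x;F)-x|\le(4+4\|F\|_x)^j$.
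\item There is $b=b(d,\mu)\in(0,1)$ such that the following holds if $\varepsilon\le b$. Every entire $F$ with $\|F-W\|_{x^*}\le b$ has a zero $x_F\in\CC^d$ such that
\[
|\Theta_j(x;F)-x_F|\le C\theta^j\qquad\text{for all $j$ and all }|x-x^*|\le b .
\]
Moreover, $|x_W-x^*|\le C\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H(z)=z-\eta F(x+z)$. Suppose that for all complex $|t|\le t_0$ the map $tH$ sends $\{|z|\le\rho\}$ into itself, with Lipschitz constant bounded away from $1$. Its fixed point is then a uniform limit of Picard iterates, so it is holomorphic in $t$, and its Taylor series solves \eqref{eq:series}. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|z_k|\le\rho\,t_0^{-k}.
\end{equation}

(a) Let $M=1+\|F\|_x$. Then $|H|\le M$ on the unit ball, and $\|\nabla H\|\le2M$ on the ball of radius $\frac12$. Apply \eqref{eq:cauchy} with $\rho=\frac12$ and $t_0=1/(4M)$, and sum over $k\le j$.

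(b) By \eqref{eq:Wgrowth}, $\|\nabla^2W\|\le C_1$ on the complex unit ball around $x^*$. Put $\rho=\min\{\frac14,\delta/(2C_1)\}$, and choose $b\le\delta\rho$ with $(C_1+2)\sqrt b\le\mu/2$. Let $J=\nabla W(x^*)$. For a real unit vector $u$, Taylor's formula gives
\[
\big|Ju-V(x^*+\sqrt b\,u)/\sqrt b\,\big|\le(C_1b+2\varepsilon)/\sqrt b\le\mu/2 .
\]
By Assumption~\ref{asm:op}, $\langle Ju,u\rangle\ge\mu/2$ and $|Ju|\le2$. Hence $\|I-\eta J\|^2\le1-\eta\mu+4\eta^2=1-8\delta$, and $\|I-\eta J\|\le1-4\delta$. As $J$ is real, this also holds on $\CC^d$.

On the complex ball $\mathbb B=\{|z-x^*|\le2\rho\}$ we have $\|\nabla W-J\|\le2C_1\rho\le\delta$ and $\|\nabla(F-W)\|\le2b\le\delta$. So $\mathrm{id}-\eta F$ is $(1-2\delta)$-Lipschitz on $\mathbb B$, and $F$ has at most one zero there.

If $|x-x^*|\le b$, then $|F(x)|\le|V(x)|+\varepsilon+b\le3b$. For $|t|\le1+\delta$, the map $tH$ is thus $(1-\delta)$-Lipschitz on $\{|z|\le\rho\}$, with $|tH(0)|\le b\le\delta\rho$. It maps this ball into itself, and \eqref{eq:cauchy} gives $|z_k|\le\rho\theta^k$. The point $x+z(1)\in\mathbb B$ is a zero of $F$, so it does not depend on $x$. Call it $x_F$. Summing the tail of the series gives the first claim. The second follows from $|x_W-x^*|\le(1-2\delta)|x_W-x^*|+\eta|W(x^*)|$ and $|W(x^*)|\le\varepsilon$.
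\end{proof}

\begin{lemma}[The blocks]\label{lem:blocks}
For every $\alpha\in(0,1)$, if $C_0\ge C_0(\alpha,d,\mu)$, then $\E\widehat W=W$ and
\[
\|X_j-x^*\|_{L^{2Dj}}\le9\sqrt\alpha\quad(j\ge1),\qquad
\E\|\widehat W-W\|_x^2\le\alpha(1+|x-x^*|)^{D}\quad(x\in\R^d).
\]
\end{lemma}

\begin{proof}
\emph{Runs.} Let $a_t$ be the mean squared error after $t$ steps, and let $k=t+2\mu^{-2}$. The step-size $2/(\mu k)$ is at most $\mu$, so Assumptions~\ref{asm:op} and \ref{asm:oracle} give $a_{t+1}\le(1-2/k)a_t+4\sigma^2/(\mu k)^2$. Thus $k^2a_{t+1}\le(k-1)^2a_t+4\sigma^2/\mu^2$. Summing,
\[
a_n\le\frac{4R^2}{\mu^4n^2}+\frac{4\sigma^2}{\mu^2n}\le\alpha .
\]

\emph{Medians.} Let $X$ be the median of $2k+1$ runs. Suppose that $k+1$ of them lie within $u/3$ of $x^*$. Then the ball defining $X$ has radius at most $2u/3$ and contains one of those runs, so $|X-x^*|\le u$. Therefore
\[
\Prob(|X-x^*|>u)\le2^{2k+1}(9\alpha/u^2)^{k+1}\le(36\alpha/u^2)^{k+1}.
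\]
Integrating, $\E|X-x^*|^{2k}\le(k+1)(36\alpha)^k\le(81\alpha)^k$. This applies to $X_j$ with $k=Dj$, and to $\chi$ with $k=D$.

\emph{The map $\widehat W$.} Given $\chi$, the summands in \eqref{eq:What} are i.i.d.\ with mean $\int K(z-u)V(u)\,du=W(z)$. For $|z-x|\le2$, their second moment is at most
\[
C\int\bar K(x-u)^2\big(|u-x^*|^2+\sigma^2\big)(1+|u-\chi|)^{d+1}du
\le C(1+\sigma^2)(1+|x-x^*|)^{d+3}(1+|\chi-x^*|)^{d+1},
\]
where we used $1+|v+w|\le(1+|v|)(1+|w|)$. Averaging over $\chi$ gives
\[
\E|\widehat W(z)-W(z)|^2\le C(1+\sigma^2)(1+|x-x^*|)^D/n .
\]
By the sub-mean value inequality, $\|F\|_x^2$ is at most $C$ times the integral of $|F|^2$ over the complex ball $\{|z-x|\le2\}$. The last claim follows.
\end{proof}

\begin{lemma}[Polar forms]\label{lem:polar}
Let $Q$ be a $\CC^d$-valued polynomial of degree at most $j$ in finitely many Taylor coefficients at real points. Let $\|\cdot\|$ be the maximum of finitely many norms $\|\cdot\|_x$. Suppose that $|Q(F)|\le M$ whenever $\|F-W\|\le a$, and that $\E\|\widehat W-W\|^2\le a^2/30$. Then $\widetilde Q(\widehat W_1,\dots,\widehat W_j)$ has mean $Q(W)$ and $L^2$ norm at most $2M$.
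\end{lemma}

\begin{proof}
Write $Q(W+F)=\sum_{k=0}^jA_k[F,\dots,F]$, with $A_k$ symmetric and $k$-linear. Cauchy's estimate for $\zeta\mapsto Q(W+\zeta F)$ gives $|A_k[F,\dots,F]|\le M(\|F\|/a)^k$. The polarization identity loses a factor of at most $k^k/k!\le e^k$, so
\[
|A_k[F_1,\dots,F_k]|\le M\prod_{i\le k}\big(e\|F_i\|/a\big).
\]
By uniqueness of the polar form,
\[
\widetilde Q(\widehat W_1,\dots,\widehat W_j)=\sum_{k=0}^j\binom jk^{-1}\sum_{I\subset\{1,\dots,j\},\,|I|=k}A_k\big[(\widehat W_i-W)_{i\in I}\big].
\]
The maps $\widehat W_i-W$ are independent, and their Taylor coefficients are centered by Cauchy's formula. So the terms with $k\ge1$ have mean zero. The $k$-th term has $L^2$ norm at most $M(e/\sqrt{30})^k\le M2^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $c$ in the hypothesis so that $\varepsilon\le b$. Let $\alpha\le b^2/60$, to be fixed below. The constants $C$ in this proof do not depend on $\alpha$ or $j$. Let $\mathcal X$ be the $\sigma$-field of all pilot runs. It determines the $Q_j$ and is independent of the $\widehat W_i$. For $j\ge2$ put $\zeta_j=\max\{|X_j-x^*|,|X_{j-1}-x^*|\}$.

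\emph{Good pilots.} If $\zeta_j\le b$, Lemma~\ref{lem:series}(b) gives $|Q_j(F)|\le C\theta^j$ whenever $\|F-W\|_{x^*}\le b$. Lemma~\ref{lem:polar} with $a=b$ gives $\E[|\Delta_j|^2\mid\mathcal X]\le C\theta^{2j}$.

\emph{Arbitrary pilots.} Take $\|\cdot\|=\max\{\|\cdot\|_{X_j},\|\cdot\|_{X_{j-1}}\}$ and $a=(1+\zeta_j)^{D/2}$. By Lemma~\ref{lem:blocks}, $\E[\|\widehat W-W\|^2\mid\mathcal X]\le2\alpha a^2\le a^2/30$. If $\|F-W\|\le a$, then $\|F\|\le Ca$ by \eqref{eq:Wgrowth}, and so $|Q_j(F)|\le(Ca)^j$ by Lemma~\ref{lem:series}(a). Lemma~\ref{lem:polar} gives
\[
\E[\Delta_j\mid\mathcal X]=Q_j(W),\qquad \E[|\Delta_j|^2\mid\mathcal X]\le\big(C(1+\zeta_j)\big)^{Dj}.
\]
On $\{\zeta_j>b\}$ the last bound is at most $(C\zeta_j)^{Dj}$. Since $Dj\le2D(j-1)$, Lemma~\ref{lem:blocks} gives $\|\zeta_j\|_{L^{Dj}}\le18\sqrt\alpha$. Hence, for $\alpha$ small enough,
\[
\E|\Delta_j|^2\le C\theta^{2j}+(C\sqrt\alpha)^{Dj}\le C\theta^{2j}\qquad(j\ge2).
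\]

\emph{Variance.} The first term is $\Delta_1=X_1-\eta\widehat W_1(X_1)$. It has conditional mean $Q_1(W)$, and $\|\Delta_1-x^*\|_{L^2}\le C$ by Lemma~\ref{lem:blocks} and \eqref{eq:Wgrowth}. As $\nu$ is independent of the blocks,
\[
\|Y_\nu-x^*\|_{L^2}\le C+\sum_{j\ge2}\theta^{1-j}\,\Prob(\nu\ge j)^{1/2}\|\Delta_j\|_{L^2}\le C+C\sum_{j\ge2}\theta^{j/2}\le C .
\]

\emph{Mean.} The series converges absolutely in $L^2$, so
\[
\E Y_\nu=\sum_{j\ge1}\E\Delta_j=\sum_{j\ge1}\E Q_j(W)=\lim_{j\to\infty}\E\,\Theta_j(X_j;W).
\]
By Lemma~\ref{lem:series} and \eqref{eq:Wgrowth}, $|\Theta_j(X_j;W)-x_W|$ is at most $C\theta^j$ if $|X_j-x^*|\le b$, and at most $(C|X_j-x^*|)^j$ otherwise. Its expectation is at most $C\theta^j+(C\sqrt\alpha)^j$, which tends to zero for small $\alpha$. Fix such an $\alpha$, and then $C_0$. We obtain $\E Y_\nu=x_W$, so the bias is at most $C\varepsilon\le C\dist_1(V)$. Proposition~\ref{prop:erg} and the rescaling complete the proof.
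\end{proof}

\subsection{Holomorphic Response \& the Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lem:holo}]
Write $P=P_V$, $\pi=\pi_V$ and $\Pi f=\pi(f)\mathbf 1$. In case (a) of Definition~\ref{def:geo}, work in the complex space $L^2(\pi)$. In case (b), work with the norm $\sup|f|/\sqrt\cE$. Let $t\ge1$ be the least integer with $\|P^t-\Pi\|\le\frac12$. In both cases
\[
\big\|(P^t|f|^2)^{1/2}\big\|\le\kappa\|f\|,
\]
with $\kappa=1$ in case (a) and $\kappa=M^{t/2}$ in case (b). By Cauchy--Schwarz, for any function $Z$ of the first $t$ updates,
\begin{equation}\label{eq:opbound}
\text{the operator }f\mapsto\big(s\mapsto\E_s[Zf(s_t)]\big)\text{ has norm at most }\kappa\sup_s(\E_s|Z|^2)^{1/2}.
\end{equation}

\emph{Change of measure.} Let $x_i$ be the query points of these updates and $U_i=\sigma\xi_i/\sqrt d$ the noises, so that the $\xi_i$ are standard Gaussian. For bounded complex $h$, let $v_i=-2\mu\sqrt d\,h(x_i)/\sigma$ and
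\[
L_h=\prod_{i=1}^{Bt}\exp\big(v_i^\top\xi_i-\tfrac12v_i^\top v_i\big),\qquad T_hf(s)=\E_s[L_hf(s_t)].
\]
For real $h$, $L_h$ is the likelihood ratio of the answers, and $T_h=P_{V-2\mu h}^t$. For complex $h$, each factor has conditional mean $1$, and its squared modulus has conditional mean $e^{|v_i|^2}$. Hence $T_h\mathbf 1=\mathbf 1$, and \eqref{eq:opbound} gives
\[
\|T_h-P^t\|\le\kappa\big(\exp(4dBt\mu^2\|h\|_\infty^2/\sigma^2)-1\big)^{1/2}.
\]
Choose $r$ so that this is below $\frac14$ for $\|h\|_\infty\le r$. If $\kappa=1$ and $Bt\le\tau$, the stated $r$ works, because $(e^{1/25}-1)^{1/2}<\frac14$.

The map $\zeta\mapsto L_{h_0+\zeta h_1}$ is entire. On each circle its $L^2$ norm is bounded uniformly in $s$. Cauchy's formula and \eqref{eq:opbound} show that the Taylor series of $\zeta\mapsto T_{h_0+\zeta h_1}$ converges everywhere in operator norm.

\emph{The perturbed law.} Let $\Gamma_h=T_h-\Pi$, so that $\|\Gamma_h\|<\frac34$ and $\Gamma_h\mathbf 1=0$. Define
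\[
\pi_h=\pi\sum_{k\ge0}\Gamma_h^k,\qquad \mm(h)=\pi_h(y).
\]
This gives (ii). We have $\pi_h(\mathbf 1)=1$ and $\pi_h-\pi=\pi(T_h-P^t)\sum_k\Gamma_h^k$. The last functional has norm at most $\|\pi\|$, which equals $1$ in case (a). Applying it to the coordinates of $y-\pi(y)$ gives (iii), with $S=\sd(V)$ in case (a).

For (i), let $h$ be real. By induction, $\pi T_h^k=\pi\sum_{i\le k}\Gamma_h^i$. These probability measures converge in the dual norm, so $\pi_h$ is integration against a probability measure. For a bounded functional $\lambda$ with $\lambda(\mathbf 1)=1$, the equation $\lambda T_h=\lambda$ reads $\lambda(I-\Gamma_h)=\pi$, and its only solution is $\pi_h$. The kernel $P_{V-2\mu h}$ is a bounded operator, by the one-step version of \eqref{eq:opbound}, and commutes with $T_h$. So $\pi_hP_{V-2\mu h}$ is also a solution, and equals $\pi_h$. Thus $\pi_h$ is the invariant law on $V-2\mu h$.
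\end{proof}

\begin{lemma}\label{lem:core}
Let a stationary method be ergodic on $\cV_\cH$, and let the conclusions of Lemma~\ref{lem:holo} hold at $V_0$ with some $r\le R$ and $S$. Then
\[
\sup_{V\in\cV_\cH}\bias(V)\ge c\,\dist_{\Omega'}(\cH),\qquad \Omega'=Cr^{-1}\log(2+S/r).
\]
\end{lemma}

\begin{proof}
Choose $C_1$ with $\int_{|u|>C_1}\Phi\le\frac1{10}$. Put $k=\lceil\log_2(2+80S/r)\rceil$ and $\Omega=18C_1k/r$. Fix $h\in\cH$ and let
\[
\psi=\frac{h-K_\Omega*h}{1+\|K\|_1},\qquad a=\|\psi\|_\infty .
\]
Then $\psi\in\cH$, as a locally uniform limit of absolutely convex combinations of translates of $h$. By Fact~\ref{fact:kernel}(a), $c\dist_{2\Omega}(h)\le a<\infty$. It suffices to show, when $a>0$, that some problem has bias greater than $a/40$. Suppose that none does.

\emph{The solution responds quickly.} Pick $x_0$ with $|\psi(x_0)|\ge0.9a$. Since $\Phi_\Omega*\psi=0$,
\[
\psi(x_0)=\int\big(\psi(x_0)-\psi(x_0-u)\big)\Phi_\Omega(u)\,du .
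\]
The region $|u|>C_1/\Omega$ contributes at most $0.2a$. So there is a point $x'$ with $|x'-x_0|\le C_1/\Omega$ and $|\psi(x')-\psi(x_0)|\ge0.7a$. As $\psi$ is $\frac12$-Lipschitz, $a\le C_1/\Omega\le r/18$.

Translate $\psi$, together with the two points, so that $x_0=\psi(x_0)$. Write $x'-\psi(x')=t'\ee$, with $|\ee|=1$ and $t'\ge0$. Then $t'\le\frac32|x'-x_0|\le r/(12k)$. For real $|t|\le r/2$, let $x(t)$ be the zero of $x-t\ee-\psi(x)$. It has norm at most $r\le R$. The function $g(t)=x(t)-t\ee=\psi(x(t))$ satisfies
\[
|g|\le a,\qquad |g(t')-g(0)|\ge0.7a .
\]

\emph{The stationary mean responds slowly.} For complex $|t|\le r/2$, let $\Psi(t)=\mm(t\ee+\psi)-\mm(t\ee)$. The map $\zeta\mapsto\mm(t\ee+\zeta\psi)-\mm(t\ee)$ vanishes at $0$ and is bounded by $2S$ on $|\zeta|\le r/(2a)$. By the Schwarz lemma, $|\Psi(t)|\le4aS/r$. The Taylor polynomial $q$ of $\Psi$ of degree $k$ therefore satisfies
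\[
|\Psi-q|\le2^{-k}\cdot4aS/r\le a/20\qquad\text{on }|t|\le r/4 .
\]

For real $t$, both problems defining $\Psi(t)$ lie in $\cV_\cH$, and their solutions differ by $g(t)$. So $|\Psi-g|\le a/20$. On $[-r/4,r/4]$ we get $|q-g|\le a/10$, hence $|q|\le1.1a$ and $|q(t')-q(0)|\ge a/2$. But Fact~\ref{fact:bern} gives $|q'|\le5ka/r$ on $[0,r/12]$, so $|q(t')-q(0)|\le5a/12$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:holo} applies at $V_0$ with $r=1/(10\sqrt d\,\omega_\tau)\le R$ and $S/r\le10\sqrt d\,A$. Apply Lemma~\ref{lem:core}.
\end{proof}

\subsection{The Criterion for Zero Bias}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
\emph{Part 1.} Sufficiency is Theorem~\ref{thm:upper}. For necessity, apply Lemma~\ref{lem:holo} at $V_0$, and decrease $r$ if needed so that $r\le R$. By Lemma~\ref{lem:core}, $\dist_\omega(\cH)=0$ for some finite $\omega$. Uniform convergence implies convergence of tempered distributions, so every $h\in\cH$ is $\omega$-band-limited.

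\emph{Part 2.} Take $V(x)=2\mu\big(x-\frac1{2\omega}\sin(\omega x_1)\ee_1\big)$. We may assume that $\tau=\tau(V)$ is finite. Apply Lemma~\ref{lem:holo} at $V$, and let $X(t)$ be the first coordinate of $\mm(t\ee_1)$, for $|t|<r$. For small real $t$, unbiasedness gives Kepler's equation
\[
X(t)-\frac{\sin(\omega X(t))}{2\omega}=t .
\]
By the identity theorem it holds on the whole disc. Near $0$, $X$ is odd and real on the real axis, so $Z(u)=-i\omega X(iu)$ is real on $[0,r)$. It satisfies $Z-\frac12\sinh Z=\omega u$. It is positive for small $u>0$ and cannot vanish for $u>0$, so it stays positive. Hence
\[
\omega u\le Z/2-Z^3/12<\tfrac12\qquad(0<u<r).
\]
Thus $\omega r\le\frac12$, which is the stated bound. The matching upper bound is \eqref{eq:tau}.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:app}}\label{app:app}

\subsection{Analytic Operators}

Let $\cH$ be the set of smooth $h$ with $\sup_x\|\nabla^kh(x)\|\le\frac12k!\Lambda^{k-1}$ for all $k\ge1$. It is a regularity class, by the Arzel\`a--Ascoli theorem, and $\cV_\cH\subset\Van$. Since $(\Omega/\Lambda)^k\le k!\,e^{\Omega/\Lambda}$,
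\begin{equation}\label{eq:cos}
a\cos(\Omega x_1)\ee_1\in\cH\qquad\text{whenever }0\le a\le e^{-\Omega/\Lambda}/(2\Lambda).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
For large $\omega$, Fact~\ref{fact:kernel}(b) with $k=\lfloor c\omega\rfloor$ gives $\dist_\omega(V)\le Ce^{-c\omega}$ on $\Van$. Theorem~\ref{thm:upper} with $\omega=c\omega_\tau$ gives the upper bound. By \eqref{eq:cos} with $\Omega=2\omega$ and Fact~\ref{fact:kernel}(c), $\dist_\omega(\cH)\ge e^{-2\omega/\Lambda}/(4\Lambda)$. Theorem~\ref{thm:lower} gives the lower bound.
\end{proof}

\subsection{The Limit of Richardson--Romberg Refinement}

For $\gamma\le\mu/\ell^2$, Assumption~\ref{asm:op} gives
\begin{equation}\label{eq:contract}
|x-\gamma V(x)-x^*|^2\le(1-\gamma\mu)|x-x^*|^2 .
\end{equation}
SGDA thus has a geometric drift and a continuous positive transition density. It converges in total variation, from every starting point, to a unique stationary law $\pi_\gamma$ \cite[Theorem 16.0.1]{MT}.

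\begin{proof}[Proof of Theorem~\ref{thm:rr}, part 1]
Take $V(x)=2\mu(x-a\cos(\Omega x_1)\ee_1)$. With step $\gamma_j$, the first coordinate of SGDA follows
\[
X_{t+1}=(1-2\mu\gamma_j)X_t+2\mu\gamma_ja\cos(\Omega X_t)-\gamma_jU_{t,1}.
\]
Its stationary mean is $a\,\E\cos(\Omega X)$. Let $Z_t$ be the same recursion with $a=0$, with the same start and noise. By induction $|X_t-Z_t|\le a$. The limit law of $Z_t$ is $\mathcal N(0,v_j)$, with $v_j\ge\gamma\sigma^2/(4d\mu)$. So the stationary mean is within $a^2\Omega$ of $ae^{-\Omega^2v_j/2}$. Also $x_1^*=a\cos(\Omega x_1^*)$ is within $a^2\Omega$ of $a$. The bias of the scheme is therefore at least
\begin{equation}\label{eq:rrbias}
a|G(\Omega^2)|-2Aa^2\Omega,\qquad G(u)=1-\sum_jw_je^{-uv_j/2}.
\end{equation}

We have $|G|\le2A$ on the right half-plane. For a large constant $C_1\ge2$ and $u_0=C_1\gamma^{-1}\log A$, we also have $|G(u_0)|\ge\frac12$. Put $T=\gamma^{-1/3}\log^{2/3}A$. Since $\log A\le1/\gamma$, we have $T^2\le u_0/2$. Apply Fact~\ref{fact:two} with $L=T^2$, for which
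\[
\varpi\ge\frac{2T^2}{\pi u_0}=\frac{2\log A}{\pi C_1T}.
\]
It gives $\Omega\in[0,T]$ with
\[
|G(\Omega^2)|\ge2A(4A)^{-1/\varpi}\ge2Ae^{-\pi C_1T}.
\]
Take $a=e^{-C_2T}$, with $C_2$ so large that $a\le R$, $a\le e^{-T/\Lambda}/(2\Lambda)$ and $aT\le\frac12e^{-\pi C_1T}$. Then $V\in\Van$ by \eqref{eq:cos}, and \eqref{eq:rrbias} is at least $e^{-(C_2+\pi C_1)T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rr}, part 2]
The weights will sum to one, so we may translate $x^*$ to $0$. We first show that there is a constant $\epsilon>0$ with the following property. For every $N\ge1$ there is a holomorphic map $q$ on $\{|\gamma|<\epsilon/N\}$ with $q(0)=0$, $|q|\le C$ and
\begin{equation}\label{eq:gevrey}
|m_\gamma(V)-q(\gamma)|\le(CN\gamma)^{N/2}\qquad(0<\gamma<\epsilon/N).
\end{equation}

\emph{Moments.} Let $\beta=d\mu/(4\gamma\sigma^2)$. A Gaussian integral and \eqref{eq:contract} give
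\[
\E\big[e^{\beta|x_{t+1}|^2}\mid x_t\big]\le(1-\gamma\mu/2)^{-d/2}\,e^{(1-\gamma\mu/2)\beta|x_t|^2}.
\]
Starting from $0$, Jensen's inequality and induction give $\E e^{\beta|x_t|^2}\le e^d$. The same bound holds under $\pi_\gamma$. Hence $\pi_\gamma(|x|^N)\le(CN\gamma)^{N/2}$.

\emph{The generator.} Let $\rho=1/(5\Lambda)$. For a series $\phi=\sum_kA_k[x,\dots,x]$ with symmetric $A_k$, put $\|\phi\|_\rho=\sum_k\|A_k\|\rho^k$. Substitution into a multilinear form satisfies $\|A[\phi_1,\dots,\phi_k]\|_\rho\le\|A\|\prod_i\|\phi_i\|_\rho$. With $J=\nabla V(0)$, the definition of $\Van$ gives $\|V-Jx\|_\rho\le\mu\rho/4$ and $\|V\|_\rho\le2\ell\rho$. For a polynomial $\phi$, define $\mathcal R_\gamma\phi$ by
\[
\mathcal L_\gamma\phi(x):=\frac{\E\,\phi(x-\gamma V(x)-\gamma U)-\phi(x)}\gamma=-\langle Jx,\nabla\phi(x)\rangle+\mathcal R_\gamma\phi(x).
\]
This is a polynomial in $\gamma$, so it makes sense for complex $\gamma$. Let $Z=2\ell+|U|/\rho$, and fix $\epsilon\le\min\{1,\mu/\ell^2\}$ with $\epsilon\,\E e^Z\le\mu/4$. If $\phi$ is homogeneous of degree $k\le N$ and $|\gamma|\le\epsilon/N$, the binomial expansion gives
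\[
\|\mathcal R_\gamma\phi\|_\rho\le\Big(\frac{\mu k}4+\sum_{i=2}^k\binom ki|\gamma|^{i-1}\E Z^i\Big)\|\phi\|_\rho
\le\Big(\frac{\mu k}4+k\epsilon\,\E e^Z\Big)\|\phi\|_\rho\le\frac{\mu k}2\|\phi\|_\rho .
\]

\emph{An approximate Poisson equation.} Let $\Pi_N$ project a series onto its terms of degrees $1,\dots,N$. On the range of $\Pi_N$, the operator $\langle Jx,\nabla\cdot\rangle$ has the inverse $\mathcal S\phi(x)=\int_0^\infty\phi(e^{-tJ}x)\,dt$. Assumption~\ref{asm:op} gives $\|e^{-tJ}\|\le e^{-\mu t}$, so $\mathcal S$ has norm at most $1/(\mu k)$ in degree $k$. Hence $\|\mathcal R_\gamma\mathcal S\|\le\frac12$.

For a coordinate function $x_i$, put $g=(I-\Pi_N\mathcal R_\gamma\mathcal S)^{-1}x_i$ and $\phi=\mathcal Sg$. Then $\|g\|_\rho\le2\rho$ and
\begin{equation}\label{eq:poisson}
\mathcal L_\gamma\phi(x)=-x_i+q_i(\gamma)+r_\gamma(x),
\end{equation}
where $q_i(\gamma)$ is the constant term of $\mathcal R_\gamma\phi$, and $r_\gamma$ collects its terms of degree above $N$. So $|q_i|+\|r_\gamma\|_\rho\le\rho$, and $q_i$ is holomorphic. Also $q_i(0)=0$, because $\mathcal R_0\phi=-\langle V-Jx,\nabla\phi\rangle$ has no constant term.

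For real $\gamma>0$, use \eqref{eq:poisson} to define $r_\gamma$ on all of $\R^d$. If $|x|\le\rho$, then $|r_\gamma(x)|\le\rho(|x|/\rho)^N$. If $|x|>\rho$, then $|V(x)+U|\le|x|Z$. Since $|\nabla\phi(w)|\le CN\max\{1,|w|/\rho\}^{N-1}$, the mean value theorem gives
\[
|\mathcal L_\gamma\phi(x)|\le CN(|x|/\rho)^N\,\E[Ze^{\epsilon Z}] .
\]
Thus $|r_\gamma(x)|\le CN(|x|/\rho)^N$ everywhere. Integrating \eqref{eq:poisson} against $\pi_\gamma$, where the left side has mean zero, proves \eqref{eq:gevrey}.

\emph{Extrapolation.} Let $N=\lfloor c\gamma^{-1/3}\rfloor$. Let $\gamma_0,\dots,\gamma_N$ be the extremal points of the Chebyshev polynomial $T_N$, mapped affinely onto $[\gamma,(N^2+1)\gamma]$. Let $w_j$ be the values at $0$ of the Lagrange basis polynomials. They sum to one and alternate in sign, so
\[
\sum_j|w_j|=T_N(1+2/N^2)\le\cosh2<4 .
\]
We have $N\gamma_j\le2c^3$. For small $c$, every $\gamma_j$ is at most $\epsilon/(2N)$, and the right side of \eqref{eq:gevrey} at $\gamma_j$ is at most $2^{-N}$. So $m_{\gamma_j}(V)$ is within $C2^{-N}$ of the value at $\gamma_j$ of the Taylor polynomial of $q$ of degree $N$. The weights reproduce the value of this polynomial at $0$, which is $0$. The bias is therefore at most $C2^{-N}$.
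\end{proof}

\end{document}
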